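# A Short Proof of Two Approximation Bounds for Stochastic Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Kletenik proved that Adaptive Greedy approximates Stochastic Submodular Cover within factors of $(\ln R_E+1)$ and $k(\ln R_1+1)$. Here $k$ is the number of states, $R_E$ is the largest ratio between two non-zero expected gains of one item, and $R_1$ is the largest ratio between two non-zero gains of one item in one state. Their proof fits a dual solution to a linear program of exponential size. We give a short, self-contained proof of both bounds with no linear program. We stop Adaptive Greedy at a threshold, finish with the optimal strategy, and integrate over the threshold. The same proof shows that the $(\ln R_E+1)$ bound holds for adaptive submodular cover, where states may be correlated.

## 1. Introduction

The Stochastic Submodular Cover (StSuC) problem of Golovin and Krause (2011) is a version of set cover with random outcomes. Paying for an item reveals its state, and different items have independent states. A monotone submodular function measures the utility of what has been revealed. The task is to reach utility $Q$ at the least expected cost. The Adaptive Greedy algorithm repeatedly takes the item with the lowest cost per unit of expected gain.

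Golovin and Krause claimed a ratio of $(\ln (Q/\eta)+1)$ for this algorithm, where $Q-\eta$ is the largest attainable utility below $Q$. Nan and Saligrama (2017) found a flaw in the proof. Hellerstein, Kletenik, and Parthasarathy (2021) later established the bound for StSuC. For the broader adaptive submodular cover problem it is false (Harris & Nagarajan, 2024), but it holds with an extra factor of 4 (Al-Thani, Cui, & Nagarajan, 2022).

A second line of work bounds the ratio in terms of individual items. Building on Wolsey (1982) and on Deshpande, Hellerstein, and Kletenik (2016), Hellerstein and Kletenik (2018) obtained the bounds $(\ln R_E+1)$ and $k(\ln R_1+1)$. These do not follow from the bounds in $Q/\eta$. For example, in ordinary set cover with sets of size at most $d$, both $R_E$ and $R_1$ are at most $d$, while $Q/\eta$ can be arbitrarily large.

The only proof of these two bounds that we know is the original one. It combines copies of Wolsey's integer program, one per state vector, using a "Neighbor Property" of decision trees. It then relaxes and dualizes the program and builds a dual solution from differences of successive greedy rates. The value of this solution is computed by pairing neighboring state vectors at each node of the greedy tree. Its approximate feasibility is checked by a case analysis on pairs of paths and an inequality quoted from Wolsey.

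We replace this with a direct comparison of two strategies. The probability in our proof is confined to one identity: the expected gains of the steps of any strategy add up, on average, to the same total. The rest is an argument about a single run and the integral of $1/\lambda$. We need no covering constraints, duality, or neighboring state vectors, and we invoke no outside result. Hellerstein and Kletenik note that their proofs require independence and pointwise submodularity. Our proof of the $(\ln R_E+1)$ bound needs only adaptive submodularity in their place.

Several ingredients come from earlier work. Golovin and Krause (2011) run the optimal strategy after a partial greedy run, and Hellerstein et al. (2021) also use such hybrids. The closest construction is that of Esfandiari, Karbasi, and Mirrokni (2021), who stop the greedy run at a threshold, as we do. They bound every later gain by the threshold and solve a recurrence, obtaining a ratio that depends on $Q/\eta$ and on the number of items. We instead keep a separate term for each item and integrate over all thresholds. Our Lemma 2 is an integral form of the harmonic estimates of Chvátal (1979) and Wolsey (1982). The thresholds also explain the original dual solution, whose non-zero entries are the lengths of the intervals of thresholds that stop Adaptive Greedy before a given step.

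## 2. Definitions and Background

We mostly follow the notation of Hellerstein and Kletenik (2018). The items are $\mathcal N=\{1,\dots,n\}$, and item $j$ costs $c_j>0$. The state set $\mathcal O$ has size $k$. The random state vector $x\in\mathcal O^n$ has independent coordinates, with $p_{j,\ell}=P(x_j=\ell)$. We ignore state vectors of probability zero.

A *partial assignment* is a vector $b\in(\mathcal O\cup\{*\})^n$, in which $*$ marks an unobserved item. Let $\star=(*,\dots,*)$. Write $a\succeq b$ if $a$ agrees with $b$ on every item observed in $b$. Write $b_{j\leftarrow\ell}$ for $b$ with coordinate $j$ set to $\ell$.

The utility function $g$ maps partial assignments to non-negative reals and equals $Q$ on every full assignment. To avoid a trivial instance, assume $g(\star)<Q$. The *gain* of item $j$ in state $\ell$, and the *expected gain* of $j$, are

$$
\partial g_j(b,\ell)=\begin{cases} g(b_{j\leftarrow \ell})-g(b)&\text{if } b_j=*,\\ 0&\text{otherwise,}\end{cases}
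\qquad\qquad
\Delta_j(b)=\sum_{\ell\in\mathcal O}p_{j,\ell}\,\partial g_j(b,\ell).
$$

By independence, $\Delta_j(b)=E[\partial g_j(b,x_j)\mid x\succeq b]$. The function $g$ is monotone and submodular, meaning that $0\le\partial g_j(a,\ell)\le\partial g_j(b,\ell)$ whenever $a\succeq b$. Averaging over $\ell$ gives

$$
0\le \Delta_j(a)\le\Delta_j(b)\qquad\text{whenever } a\succeq b. \tag{1}
$$

The parameters in the bounds are

$$
R_E=\max_{j,a,b}\frac{\Delta_j(b)}{\Delta_j(a)},
\qquad\qquad
R_1=\max_{j,\ell,a,b}\frac{\partial g_j(b,\ell)}{\partial g_j(a,\ell)},
$$

where each maximum is over the choices with non-zero denominator.

A *strategy* is a decision tree $\tau$ that chooses items one at a time, never repeats an item, and has utility $Q$ at every leaf. It may continue choosing items after reaching $Q$. At an internal node $v$, let $b^v$ record the states observed so far, and let $j(v)$ be the item chosen. Put $c(v)=c_{j(v)}$ and $\Delta(v)=\Delta_{j(v)}(b^v)$. Let $\tau(x)$ be the set of internal nodes visited on $x$. The expected cost of $\tau$ is $E[\sum_{v\in\tau(x)}c(v)]$.

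Adaptive Greedy, denoted $\gamma$, is the following strategy. While its current assignment $b$ has $g(b)<Q$, it chooses an item minimizing the *rate* $c_j/\Delta_j(b)$ among those with $\Delta_j(b)>0$, breaking ties by any fixed rule. Such an item exists: extending $b$ to $x$ one item at a time raises the utility at some step, so some $\Delta_j(a)$ with $a\succeq b$ is positive, and (1) applies. Once $g(b)=Q$, every $\Delta_j(b)$ is zero.

Let $\mathsf{AGCOST}$ be the expected cost of $\gamma$. Fix an optimal strategy and let $S(x)$ be the set of items it chooses on $x$. Its expected cost is $\mathsf{OPT}=E[\sum_{j\in S(x)}c_j]$.

## 3. The $(\ln R_E+1)$ Bound

We first record the identity and define the stopping point. Two lemmas then give the bound.

### 3.1 Expected Gains and Thresholds

Every strategy $\tau$ satisfies

$$
E\Big[\sum_{v\in\tau(x)}\Delta(v)\Big]=Q-g(\star). \tag{2}
$$

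Indeed, node $v$ is visited exactly when $x\succeq b^v$, and conditioned on this event the actual gain at $v$ has mean $\Delta(v)$. So the left side is the expected sum of the actual gains. On every path, that sum telescopes to $Q-g(\star)$.

For $\lambda>0$, let $b_x^\lambda$ be the first partial assignment $b$ in the run of Adaptive Greedy on $x$ that satisfies

$$
\Delta_j(b)\le c_j/\lambda\qquad\text{for all } j\in\mathcal N. \tag{3}
$$

It exists because the final assignment of the run satisfies (3). For fixed $x$, it is a step function of $\lambda$ with finitely many pieces.

### 3.2 The Two Lemmas

The first lemma charges the cost of Adaptive Greedy to the items of the optimal strategy.

**Lemma 1.** $\displaystyle \mathsf{AGCOST}\le E\Big[\sum_{j\in S(x)}\int_0^\infty\Delta_j(b_x^\lambda)\,d\lambda\Big].$

*Proof.* Fix $\lambda>0$ and define a hybrid as follows. Follow Adaptive Greedy until (3) holds. Then run the optimal strategy from its root, reusing the known state whenever it asks for an item already chosen. Each decision depends only on observed states, and the chosen items include $S(x)$, so the hybrid is a strategy.

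Apply (2) to Adaptive Greedy and to the hybrid, and cancel the steps they share before reaching $b_x^\lambda$. The sums of $\Delta(v)$ over their *remaining* steps then have equal expectations.

- The remaining steps of Adaptive Greedy include every $v\in\gamma(x)$ with $c(v)/\Delta(v)>\lambda$. This is because $c(v)/\Delta(v)$ is the minimum rate at $b^v$, so $b^v$ satisfies (3).
- The remaining steps of the hybrid choose distinct items of $S(x)$. By (1), a step that chooses $j$ has expected gain at most $\Delta_j(b_x^\lambda)$.

Since expected gains are non-negative, it follows that

$$
E\Big[\sum_{v\in\gamma(x)}\Delta(v)\cdot\mathbf 1\big[\lambda<c(v)/\Delta(v)\big]\Big]
\;\le\;
E\Big[\sum_{j\in S(x)}\Delta_j(b_x^\lambda)\Big].
$$

Integrate over $\lambda\in(0,\infty)$. The expectations are finite sums, so we may integrate term by term. The term for $v$ on the left integrates to $c(v)$, so the left side integrates to $\mathsf{AGCOST}$. □

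The second lemma bounds each charge.

**Lemma 2.** *Let $c,m>0$ and $R\ge1$. Let $f$ be a step function on $(0,\infty)$ whose non-zero values lie in $[m,Rm]$, and suppose $f(\lambda)\le c/\lambda$ for all $\lambda$. Then $\int_0^\infty f(\lambda)\,d\lambda\le c(\ln R+1)$.*

*Proof.* For $\lambda>c/m$ we have $f(\lambda)<m$, so $f(\lambda)=0$. Hence

$$
\int_0^\infty f(\lambda)\,d\lambda\;\le\;\int_0^{c/(Rm)}Rm\,d\lambda+\int_{c/(Rm)}^{c/m}\frac c\lambda\,d\lambda\;=\;c+c\ln R. \qquad\square
$$

**Theorem 1** (Hellerstein & Kletenik, 2018). *Every StSuC instance satisfies $\mathsf{AGCOST}\le(\ln R_E+1)\,\mathsf{OPT}$.*

*Proof.* Fix $x$ and $j$. The function $\lambda\mapsto\Delta_j(b_x^\lambda)$ is at most $c_j/\lambda$ by (3), and its non-zero values are within a factor $R_E$ of one another. By Lemma 2, its integral is at most $c_j(\ln R_E+1)$. Substitute this into Lemma 1. □

**Remark (correlated states).** Adaptive submodular cover, as formulated by Al-Thani et al. (2022), allows $x$ to have any distribution and considers only assignments $b$ with $P(x\succeq b)>0$. The function $g$ is monotone and equals $Q$ on full assignments. One defines $\Delta_j(b)=E[\partial g_j(b,x_j)\mid x\succeq b]$ and assumes (1) in place of submodularity. These are the only properties used above. Theorem 1 therefore holds for this problem too, with $R_E$ computed from these conditional expected gains.

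## 4. The $k(\ln R_1+1)$ Bound

We return to independent states. The second bound comes from applying Lemma 2 to each state separately.

**Theorem 2** (Hellerstein & Kletenik, 2018). *Every StSuC instance with $k$ states satisfies $\mathsf{AGCOST}\le k(\ln R_1+1)\,\mathsf{OPT}$.*

*Proof.* Fix $x$ and $j$. The function $\lambda\mapsto\Delta_j(b_x^\lambda)$ is the sum of the $k$ non-negative functions

$$
f_\ell(\lambda)=p_{j,\ell}\,\partial g_j(b_x^\lambda,\ell),\qquad \ell\in\mathcal O.
$$

Each $f_\ell$ is at most $c_j/\lambda$ by (3), and its non-zero values are within a factor $R_1$ of one another. By Lemma 2, each has integral at most $c_j(\ln R_1+1)$. Sum over $\ell$ and substitute into Lemma 1. □

Hellerstein and Kletenik (2018) asked whether this bound holds without the factor $k$. A small instance shows that it does not.

**Example 1.** Let $g$ count the covered elements of $\{u,w\}$. One item always covers $u$ and costs 3. A second always covers $w$ and costs 7. A third costs 4 and covers exactly one of $u$ and $w$, each with probability $1/2$. Every gain is 0 or 1, so $\ln R_1+1=1$.

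The initial rates are 3, 7 and 4, so Adaptive Greedy takes the first item. The remaining rates are then 7 and 8, so it takes the second item and pays 10 in total. Taking the third item and then covering the missing element has expected cost $4+(3+7)/2=9$.
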